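\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{How Many Bidders Does It Take?\\[0.3em]
\large Uniqueness of the Revenue-Maximizing Equilibrium\\ in First-Price Two-Stage Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In a first-price two-stage auction, the two highest bidders receive messages about the opening bids and may then raise their offers.
Suppose that there are finitely many private values and bids, and that bidders stay below their values.
Under a full-support assumption, Ashkenazi-Golan, Tsodikovich and Viossat proved that with enough bidders the only symmetric equilibrium is the revenue-maximizing one, where everyone submits the highest bid below his value.
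We remove the symmetry restriction and determine how many bidders are needed.
Let $\delta$ be the full-support constant and $R$ the largest ratio of two profit margins available to one type.
With more than $2\max\{R,2\}/\delta$ bidders, the revenue-maximizing profile is the only coarse correlated equilibrium under every information structure.
For fixed $\delta$ and large $R$, this bound is optimal up to one bidder.
Far fewer bidders are needed on a fine grid when every value has conditional probability bounded away from zero.
For two or more fixed positive values on a bid grid of step $h$, the number needed for a unique Nash equilibrium has exact order $\log(1/h)$, under every information structure.
We also disprove the conjecture of those authors that withholding information achieves uniqueness with the fewest bidders.
\end{abstract}

\noindent\emph{JEL} classification: D44, D82.

\newpage
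\section{Introduction}
This paper studies how much competition a seller needs in a two-stage auction.
It has been known since \cite{wilson} and \cite{milgrom} that bidders' profits vanish as their number grows.
When bids are discrete, the limit can be reached with finitely many bidders, and it becomes meaningful to ask how many.

We work in the model of \cite{agtv}, henceforth ATV.
There are $n$ bidders with private values, who submit binding sealed bids from a finite set.
The two highest advance to a Best And Final Offer (BAFO) stage.
The seller sends them messages about the opening bids, they may raise their offers, and the higher one wins and pays his offer.
As long as bidders stay below their values, the best the seller can hope for is the profile $\Sigma^*$ in which each submits the highest bid below his value.

Theorem 1 of ATV states that, under a uniform full support assumption and for each information structure, $\Sigma^*$ is the unique symmetric equilibrium once $n$ is large enough.
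The proof passes to subsequences and gives no bound on $n$.
ATV also show that if $\Sigma^*$ is an equilibrium, it remains one when less is disclosed.
They conjecture that withholding information similarly lowers the number of bidders needed for uniqueness.

Our first result is a sharp form of their theorem.
Let $\delta$ be the constant in their assumption, and let $R$ be the largest ratio of two profit margins available to the same type.
Theorem \ref{thm:general} shows that if
\[
n\delta>2\max\{R,2\},
\]
then $\Sigma^*$ is the unique equilibrium under every information structure.
This covers asymmetric equilibria, and even coarse correlated equilibria.
For fixed $\delta$ and large $R$, no bound in terms of these two parameters can be better by more than one bidder.
This remains so if one considers only i.i.d.\ values and symmetric pure equilibria.

On a grid of step $h$, this bound is at least of order $1/h$.
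Our second result improves it exponentially when each bidder has every value with conditional probability at least $\delta$, as happens with i.i.d.\ values of full support.
For two or more fixed positive values lying on the grid, the number of bidders needed to make $\Sigma^*$ the unique Nash equilibrium has exact order $\log(1/h)$, whatever the information structure (Theorem \ref{thm:fine} and Corollary \ref{cor:order}).
We also find the exact order when the values are off the grid.
The stronger distributional assumption cannot be replaced by that of ATV.

Disclosure affects uniqueness in two ways.
It lets a finalist answer a rival who outbids him, and this protects low bids.
On some grids, full disclosure therefore requires exponentially more bidders than no disclosure (Proposition \ref{prop:low} and Theorem \ref{thm:none}).
But disclosure can also tell two low bidders that they face each other, and make them compete.
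We use this effect to disprove the conjecture of ATV.
In an example with three equally spaced bids, a one-bit message makes $\Sigma^*$ unique for all $n\ge12$, whereas without information a second strict equilibrium exists at $n=15$.
In an example with five bids, the conjecture fails for full disclosure too; there the second equilibrium is mixed.

After a review of related work, Section \ref{sec:model} describes the model and Section \ref{sec:lemmas} proves three lemmas.
Section \ref{sec:examples} illustrates the two effects of disclosure.
Section \ref{sec:main} contains the theorems, and Section \ref{sec:conclusion} concludes.
Appendix \ref{app:full} gives the counterexample with full disclosure, and Appendix \ref{app:assumption} shows why the logarithmic bound needs the stronger assumption.

\subsection{Motivation and Related Literature}
A seller who cannot select among equilibria needs to know whether the bidders she actually has are enough to rule out the bad ones.
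ATV is the closest work, and we refer to it for the use of BAFO stages in procurement.
Its Proposition 1 confirms the conjecture for symmetric pure equilibria with two i.i.d.\ values and three bids, when full disclosure is compared with none.
Our first counterexample lies in the same class of auctions but uses partial disclosure.
Other two-stage formats are studied by \cite{perry}, where the last stage is a second-price auction, and by \cite{quint}, where opening bids are not binding.

For single-stage discrete first-price auctions, \cite{dw} showed that with many bidders, and under a full-support condition on beliefs, only the highest bid below value is rationalizable.
\cite{rs} gave other sufficient conditions, which do not always require many bidders.
Our benchmark without information, Theorem \ref{thm:none}, belongs to this line of work.
Its proof borrows from \cite{dw} the comparison of the lowest bid with both the next bid and the highest one.
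That comparison is not available in two stages, because a small raise may be reported to the opponent and answered.

To control the BAFO stage under arbitrary private messages, we use the uniform upward deviations of \cite{bbm}.
Lemma \ref{lem:raise}(a) adapts their method to a grid.
Lemma \ref{lem:raise}(b) is the familiar unraveling of correlated equilibria under complete information; see \cite{fln}.
Our notion of coarse correlated equilibrium is the one used by \cite{hst} and \cite{ab}.
The latter study its uniqueness in single-stage auctions with a continuum of values.

\section{The Model}\label{sec:model}
There are $n\ge3$ bidders.
Their private values $v_1,\dots,v_n$ lie in $V=\{v^1<\dots<v^K\}$ and have joint distribution $F_n$.
The set of bids is $B=\{b^1<\dots<b^M\}$.
It contains a bid below $v^1$ and a bid strictly between any two consecutive values.
Let $\beta^k$ be the highest bid strictly below $v^k$.

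Each bidder first submits an \emph{opening bid}.
Bidders are ranked by these bids, with ties resolved by a uniformly random priority order, and the top two are the \emph{finalists}.
An \emph{information structure} $\Theta$ maps the vector of opening bids to a distribution over vectors of private messages, taken from finite sets.
Each finalist sees his message and submits a \emph{final bid}, no lower than his opening bid.
The higher final bid wins, with a fair coin deciding ties.
The winner earns his value minus his final bid, and the others earn zero.

As in ATV, nobody bids his value or more.
A \emph{plan} for a type consists of an opening bid and a final bid for each message, subject to this restriction.
The plan $\sigma^*$ of type $v^k$ opens at $\beta^k$, and so necessarily ends there.
In the \emph{revenue-maximizing profile} $\Sigma^*$, all types of all bidders use $\sigma^*$.

\begin{definition}
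Consider a random assignment of a plan to every type of every bidder, drawn independently of the values.
It is a \emph{coarse correlated equilibrium} if no type of any bidder gains by replacing his assigned plan with a fixed plan.
It is a \emph{correlated equilibrium} if none gains by replacing it with a function of that plan.
It is an \emph{equilibrium} if, in addition, the plans are drawn independently.
\end{definition}

Thus ``equilibrium'' means Nash equilibrium, possibly mixed and asymmetric.
The game is finite, so it has an equilibrium in undominated strategies.
To prove that $\Sigma^*$ is the unique equilibrium in any of the three senses, it therefore suffices to exclude all others.
The conclusion then also holds under the restriction of ATV to undominated strategies.

Under \emph{full information}, each message is the whole vector of opening bids.
When messages are constant, a plan that raises its bid is weakly dominated by one that does not (ATV, Lemma 2).
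Following ATV, the auction \emph{without information} is the game left after such plans are discarded, that is, the single-stage first-price auction.

Let $D_k$ be the event that no value exceeds $v^k$, and fix $\delta\in(0,1)$.
The first assumption below is the uniform full support assumption of ATV, stated for a given $n$.

\begin{assumption}\label{ass:one}
For every bidder $j$ and every $k$, we have $\Pr(v_j=v^k,D_k)>0$, and
\[
\Pr(v_j=v^k,\,v_{-j})\ge\delta\Pr(v_j\le v^k,\,v_{-j})
\]
for every profile $v_{-j}$ of the other values whose maximum is $v^k$.
\end{assumption}

\begin{assumption}\label{ass:two}
For every $j$, every $k$, and every $v_{-j}$ of positive probability, $\Pr(v_j=v^k\mid v_{-j})\ge\delta$.
\end{assumption}

Assumption \ref{ass:two} implies Assumption \ref{ass:one}.
Both allow correlated and asymmetric values.
Finally, put
\[
g_k=v^k-\beta^k,\qquad g=\min_k g_k,\qquad G=v^K-b^1,\qquad R=\max_k\frac{v^k-b^1}{g_k}.
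\]
The \emph{mesh} $h$ is the largest among the numbers $g_k$ and the differences between consecutive bids.
We write $\E[X;A]$ for the expectation of $X$ times the indicator of $A$.

\section{Deviations in Auctions With Any Information}\label{sec:lemmas}
Like those of ATV and \cite{dw}, our uniqueness proofs go from the highest type downward.
We say that we are \emph{at level $k$} when all types above $v^k$ are known to use $\sigma^*$.
Outside $D_k$ some finalist then bids above $v^k$, so the types up to $v^k$ earn nothing there, whatever they do.
Their incentive constraints thus hold conditionally on $D_k$.
\emph{At level $k$, all probabilities and payoffs are conditional on $D_k$.}

At this level we write $v=v^k$ and $\beta=\beta^k$.
A bidder is \emph{strong} if his value is $v$, and \emph{weak} otherwise.
A \emph{shader} is a strong bidder who opens below $\beta$.
To \emph{sum} a deviation means to multiply each bidder's gain from making it unilaterally, when strong, by the probability that he is strong, and to add over bidders.
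All three lemmas are stated at level $k$.

\begin{lemma}\label{lem:jump}
A strong bidder who uses $\sigma^*$ when $t$ rivals open at $\beta$ wins with probability at least $1/\max\{2,t+1\}$.
In particular, he can secure $g_k/n$.
Let $Y$ be the number of bidders who open at $\beta$, and $Z$ the number of shaders.
In a coarse correlated equilibrium, the expected total payoff $U$ of the shaders satisfies
\[
U\ge g_k\,\E\left[\frac{Z}{\max\{2,Y+1\}}\right].
\]
\end{lemma}
\begin{proof}
Nobody bids above $\beta$.
If $t\le1$, the bidder is a finalist and at worst ties.
If $t\ge2$, he wins with probability $1/(t+1)$.
Switching to $\sigma^*$ changes nothing for a strong bidder who is not a shader, so summing this deviation gives the inequality.
\end{proof}

The next lemma extracts what we need from Assumption \ref{ass:one}.

\begin{lemma}\label{lem:count}
Suppose Assumption \ref{ass:one} holds.
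Fix a set $A$ of $m$ bidders.
Let $Z$ and $Y$ be the numbers of strong bidders inside and outside $A$, and let $P_t=\Pr(Y=t,Z\ge1)$.
\begin{enumerate}
\item[(a)] If a set of value profiles $\mathcal E\subseteq\{Z\ge1\}$ is preserved when a member of $A$ is made strong, then $\E[Z;\mathcal E]\ge m\delta\Pr(\mathcal E)$.
\item[(b)] For every $t\ge0$, we have $\delta(n-m-t)P_t\le(1-\delta)(t+1)P_{t+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Whenever $v_{-j}$ includes a strong bidder, the assumption gives
\[
\delta\Pr(j\text{ weak},v_{-j})\le(1-\delta)\Pr(j\text{ strong},v_{-j}).
\]
For $j\in A$, this implies $\delta\Pr(\mathcal E,j\text{ weak})\le(1-\delta)\Pr(\mathcal E,j\text{ strong})$.
Hence $\Pr(\mathcal E,j\text{ strong})\ge\delta\Pr(\mathcal E)$, and adding over $A$ proves (a).
For $j\notin A$, it implies
\[
\delta\Pr(Y=t,Z\ge1,j\text{ weak})\le(1-\delta)\Pr(Y=t+1,Z\ge1,j\text{ strong}).
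\]
Adding over $j\notin A$ proves (b).
\end{proof}

The last lemma says that no information structure can leave strong finalists a large profit unless they sometimes meet weak ones.

\begin{lemma}\label{lem:raise}
Fix an equilibrium, and let $\Pi$ be the total realized payoff of the strong bidders.
\begin{enumerate}
\item[(a)] If $\nu$ is the probability that exactly one finalist is strong, then $\E(\Pi-3h)^+\le G^2\nu/h$.
\item[(b)] Let $\mathcal E$ be an event on which both finalists are strong and have opened at $\underline b$ or above.
Suppose that a strong finalist can tell from his opening bid and his message whether $\mathcal E$ occurred.
If $v-b<2(v-b')$ for all consecutive bids $b<b'$ in $[\underline b,\beta]$, then on $\mathcal E$ both final bids equal $\beta$ almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\pi$ be the equilibrium price.
Given a bid $b\le\beta$, let a strong bidder keep his opening bid and raise his final bid to $b$ whenever it is lower.
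This affects neither the messages nor his opponent's bid.
If $\pi\ge b$, he loses nothing, since either his bid is unchanged or he was losing.
If $\pi<b$ and he is a finalist, he now earns $v-b$.

(a) Let $\mathcal S$ be the event that both finalists are strong.
Summing the deviation gives
\begin{equation}\label{eq:raise}
2(v-b)\Pr(\mathcal S,\pi<b)\le\E[\Pi;\mathcal S,\pi<b]+G\nu.
\end{equation}
We may assume $3h\le G$, as otherwise $(\Pi-3h)^+=0$.
For $z\in[2h,G]$, put
\[
H(z)=\Pr(\mathcal S,\Pi\ge z),\qquad I(z)=G\nu+\int_z^G H(u)\,du.
\]
Let $b$ be the lowest bid with $v-b<z$; note that $b\le\beta$.
On $\mathcal S$, the conditions $\pi<b$ and $\Pi\ge z$ coincide.
If $b=b^1$ then $H(z)=0$, and otherwise $v-b\ge z-h$.
In both cases \eqref{eq:raise} yields $2(z-h)H(z)\le zH(z)+I(z)$, that is, $(z-2h)H(z)\le I(z)$.
The function $I$ is Lipschitz with $I'=-H$ almost everywhere, so $(z-2h)I(z)$ is nondecreasing.
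Thus $hI(3h)\le(G-2h)G\nu$.
It remains to note that $\E(\Pi-3h)^+\le I(3h)$.

(b) Let $b$ be the lowest price that has positive probability on $\mathcal E$, and suppose $b<\beta$.
Apply the deviation with the next bid $b'$, only on $\mathcal E$.
Its sum is at least $[2(v-b')-(v-b)]\Pr(\mathcal E,\pi=b)>0$, which is impossible.
So the price on $\mathcal E$ is $\beta$.
A finalist who bids less on $\mathcal E$ earns nothing, and would gain by bidding $\beta$ there.
\end{proof}

\section{Examples}\label{sec:examples}
In this section there are two values, with $b^1<v^1<b^2<v^2$, so the low type always bids $b^1$.
Each bidder independently has the high value with probability $p$.
Assumption \ref{ass:one} holds with $\delta=p$.
We write $\beta=\beta^2$ and measure payoffs in units of $v^2-\beta$.
A high type then has margin $1$ at $\beta$ and margin $R$ at $b^1$.
Let $r$ be his margin at $b^2$.

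The number of high rivals of a bidder is $X\sim\mathrm{Bin}(n-1,p)$.
Put
\[
x_n=\E\frac1{X+1}=\frac{1-(1-p)^n}{np},\qquad y_n=\Pr(X=0)=(1-p)^{n-1}.
\]
The sequence $x_n$ decreases with $n$, while $nx_n$ increases, and so does
\begin{equation}\label{eq:ratio}
\frac{x_n}{y_n}=\sum_{t\ge0}\binom{n-1}{t}\Big(\frac p{1-p}\Big)^t\frac1{t+1}.
\end{equation}
Two facts hold under every information structure.
First, $\Sigma^*$ is not an equilibrium if $x_n<ry_n$, since bidding $b^2$ twice is then profitable.
Second, $\sigma^*$ secures $x_n$, while a bidder who opens at $b^1$ advances with probability at most $2/n$.
Hence no high type opens at $b^1$ in equilibrium if
\begin{equation}\label{eq:bottom}
nx_n>2R.
\end{equation}

\subsection{Small Number of Bidders}
Let $V=\{1,28\}$, $B=\{0,9,18\}$ and $p=0.1$, so that $r=1.9$ and $R=2.8$.
Let $\Theta^\circ$ answer one question for each bidder: was the highest opening bid among the others equal to $b^2$?
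For a finalist, that bid is his opponent's.
Under $\Sigma^*$ the answer is always ``no'', so the message matters only when someone departs from $\Sigma^*$.

\begin{proposition}\label{prop:bit}
In this auction, $\Sigma^*$ is the unique equilibrium under $\Theta^\circ$ for every $n\ge12$.
For $n\le11$ it is not an equilibrium under any information structure.
Without information, there is a second equilibrium for $12\le n\le15$, which is symmetric, pure and strict.
\end{proposition}
\begin{proof}
We have $x_{11}/y_{11}<1.79<r$, which proves the second claim.
Without information, if all high types bid $b^2$, each earns $rx_n\ge rx_{15}>1.005$ for $n\le15$.
Bidding $\beta$ yields $1$, and bidding $b^1$ yields $Ry_n/n<1$.
This proves the third claim.

Now fix an equilibrium under $\Theta^\circ$ with $n\ge12$.
Then $x_n/y_n>1.905>r$ and $nx_n>7>2R$, so high types open at $b^2$ or at $\beta$.
If both finalists opened at $b^2$, they both know it.
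Since $r<2$, Lemma \ref{lem:raise}(b) shows that both then bid $\beta$.

Consider a plan that opens at $b^2$ and is used with positive probability.
Let $Y\le X$ be the number of rivals who open at $\beta$.
Suppose first that the plan raises to $\beta$ after ``no''.
It earns $1$ if $X=0$ and $1/2$ if $X=1$.
If $X\ge2$, it earns less than $1/2$ when $Y\le1$, and nothing when $Y\ge2$.
The plan $\sigma^*$ does at least as well in each case, and strictly better when $X\ge2$.
Hence every plan in use that opens at $b^2$ stays there after ``no''.

We can now compare such a plan with $\sigma^*$:
\[
\begin{array}{l|ccc}
 & X=0 & X\ge1,\ Y=0 & Y\ge1\\ \hline
\text{open at }b^2 & r & 1/(X+1) & 0\\
\sigma^* & 1 & 1 & 1/(Y+1)
\end{array}
\]
In the last two columns, switching to $\sigma^*$ gains at least $1/(X+1)$.
The expected gain is thus at least $x_n-ry_n>0$, so nobody opens at $b^2$.
\end{proof}

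In this auction $\Theta^\circ$ achieves uniqueness with the fewest bidders possible, and withholding information does not.
This refutes the conjecture of ATV.

\subsection{Large Number of Bidders}
The next example shows that disclosure can sustain low bids among many bidders.
The mechanism is the classical one, that collusion is easier when a defector can be answered at once \citep{robinson}.

\begin{proposition}\label{prop:low}
Suppose that the high type's margin at $b^3$ lies in $(0,r/2)$, that $R<2r$, and that
\begin{equation}\label{eq:low}
r(2x_n-y_n)>1.
\end{equation}
Under full information there is a symmetric pure equilibrium, in undominated plans, in which the price never exceeds $b^2$.
\end{proposition}
\begin{proof}
High types open at $b^2$.
A high finalist keeps his bid if his opponent opened at $b^1$, or if both opened at $b^2$.
Otherwise he bids $\beta$.
This earns $r/(X+1)$ given $X$, and $rx_n$ in expectation.

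Raising against an opponent at $b^1$ only increases the price.
Raising against an opponent at $b^2$ earns less than the $r/2$ obtained by staying.
Opening above $b^2$ earns less than $r/2$ if $X=0$.
If $X\ge1$ it earns at most $1/2$, since the opponent moves to $\beta$.
By \eqref{eq:low}, its expected payoff is below $rx_n$.
Opening at $b^1$ earns at most $(2/n)\max\{R/2,r\}<r$ if $X=0$, at most $r/(2(n-1))<r/2$ if $X=1$, and nothing otherwise.
So the profile is an equilibrium.

Finally, let each high rival open, with small probability, at a uniformly chosen bid in $(b^2,\beta]$, and continue by the same rule.
Every feasible vector of rival opening bids then occurs.
The prescribed plan is the unique best reply, apart from final bids that can never be submitted.
It is therefore undominated.
\end{proof}

\section{The Main Results}\label{sec:main}
We begin with a bound that holds for every set of bids.
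It rests on a comparison of totals.
If nobody opens at $\beta$, the shaders share a single prize worth at most $Rg_k$.
Each of them, acting alone, could secure $g_k/2$.

\begin{theorem}\label{thm:general}
\begin{enumerate}
\item[(a)] Suppose Assumption \ref{ass:one} holds and $n\delta>2\max\{R,2\}$.
Then, under every information structure, $\Sigma^*$ is the unique coarse correlated equilibrium, and hence the unique equilibrium.
\item[(b)] Fix $\delta\in(0,1)$.
For every sufficiently large $R$, there is an auction with these parameters, i.i.d.\ values, full information and $n=\lfloor2R/\delta\rfloor-1$ bidders that has a symmetric pure equilibrium in undominated plans other than $\Sigma^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Fix a coarse correlated equilibrium and work at level $k$.
By downward induction, it suffices to show that there are almost surely no shaders.
With $Y$, $Z$ and $U$ as in Lemma \ref{lem:jump}, put $P_t=\Pr(Y=t,Z\ge1)$ and $Z_t=\E[Z;Y=t]$, so that $Z_t\ge P_t$.

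For a fixed assignment of plans, let $A$ be the set of bidders whose strong type opens below $\beta$.
Add the two parts of Lemma \ref{lem:count}, taking $\mathcal E=\{Y=t,Z\ge1\}$.
The size of $A$ cancels, so we can average over assignments to get
\begin{equation}\label{eq:flow}
\delta(n-t)P_t\le Z_t+(1-\delta)(t+1)P_{t+1}.
\end{equation}

Together the shaders earn at most $Rg_k$ if $Y=0$.
If $Y=1$, they can win only by tying at $\beta$, which is worth $g_k/2$.
If $Y\ge2$, none of them advances.
Hence $U\le g_k(RP_0+P_1/2)$, and Lemma \ref{lem:jump} gives
\[
2RP_0+P_1\ge Z_0+Z_1+\tfrac23Z_2.
\]
By \eqref{eq:flow} with $t=0$ and $t=1$,
\begin{align*}
Z_0&\ge n\delta P_0-(1-\delta)P_1,\\
Z_1+\tfrac23Z_2&\ge\tfrac23P_1+\tfrac13(Z_1+2P_2)\ge\tfrac13\big(2+(n-1)\delta\big)P_1.
\end{align*}
Combining the last three inequalities,
\[
0\ge(n\delta-2R)P_0+\tfrac13\big((n+2)\delta-4\big)P_1.
\]
Both coefficients are positive, so $P_0=P_1=0$ and $U=0$.
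Lemma \ref{lem:jump} now forces $Z=0$ almost surely.

(b) Take the setting of Section \ref{sec:examples} with $p=\delta$ and three bids, with $b^3=\beta$.
The inequality $R(2x_n-y_n)>1$ reads
\[
n<\frac{2R}{\delta}-\frac{2R}{\delta}(1-\delta)^n-Rn(1-\delta)^{n-1}.
\]
For $n=\lfloor2R/\delta\rfloor-1$, the subtracted terms vanish as $R\to\infty$, so it holds for large $R$.
Place $b^2$, and with it $v^1$, close to $b^1$.
Then $r$ is close to $R$, and Proposition \ref{prop:low} applies.
\end{proof}

A family $(F_n)$ with uniform full support in the sense of ATV satisfies Assumption \ref{ass:one}, with a fixed $\delta$, for all large $n$.
Part (a) therefore contains their Theorem 1.

The example in part (b) has a wide gap between two bids.
On a fine grid, Lemma \ref{lem:raise} keeps profits small provided that strong finalists rarely meet weak ones.
The difficulty is that strong bidders may open below weak bidders, or at the same bid.
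To handle this, the next proof also uses the incentives of the type just below.

\begin{theorem}\label{thm:fine}
Suppose Assumption \ref{ass:two} holds and $K\ge2$.
Let $d=\min_{k\ge2}(v^k-v^{k-1})$ and assume $h\le d/2$.
If
\begin{equation}\label{eq:fine}
n\ge\frac{144\,h}{\delta g}+\frac{1280\,G}{\delta^3d}\ln\frac{nG}{g},
\end{equation}
then $\Sigma^*$ is the unique equilibrium under every information structure.
\end{theorem}
\begin{proof}
Fix an equilibrium and work at level $k$.
Put
\[
\ell=\ln\frac{nG}{g}>1,\qquad \tau=e^{-4\ell}=\Big(\frac g{nG}\Big)^4,\qquad L=\frac{20\ell}{\delta},\qquad q=\frac{\delta n}8.
\]
We have $2G\tau<g/n$.
Since $G\ge d$, condition \eqref{eq:fine} also gives $L+2\le n/2$ and $q\ge4\ell$.

Let $\sigma_j^l$ be the distribution of the opening bid of type $v^l$ of bidder $j$, for $l\le k$.
Given the values and plans of the others, the probability that $j$ has type $v^l$ and opens in a set $S$ lies between $\delta\sigma_j^l(S)$ and $\sigma_j^l(S)$.

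We use the following tail bound.
Let $T$ count events, one for each bidder in some set, each determined by that bidder's value and plan.
Suppose that their conditional probabilities, given the values and plans of the others, have fixed lower bounds with sum at least $\lambda$.
Successive conditioning gives $\E2^{-T}\le e^{-\lambda/2}$, and so
\begin{equation}\label{eq:tail}
\Pr(T\le\lambda/4)\le2^{\lambda/4}e^{-\lambda/2}\le e^{-\lambda/4}.
\end{equation}
This remains true given the value of a bidder outside the set.

\medskip\noindent\textbf{Step 1: most strong types open at the same bid.}
Let $b_0$ be the highest bid such that
\[
\sum_j\sum_{l\le k}\sigma_j^l(\{b\ge b_0\})\ge L.
\]
It exists and is at most $\beta$.
The corresponding sum over bids above $b_0$ is less than $L$.
Since $\delta k\le1$, we can apply \eqref{eq:tail} with $\lambda=16\ell\le\delta L-1$ to the rivals of any bidder who open at $b_0$ or above.
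It follows that \emph{opening below $b_0$ earns any type at most $G\tau$}.

A strong bidder can secure $g/n>G\tau$, so he never opens below $b_0$.
If $b_0=\beta$, level $k$ is complete.
Assume from now on that $b_0<\beta$.
We will reach a contradiction from
\begin{equation}\label{eq:atom}
\sum_j\sigma_j^k(b_0)\ge n-L\ge n/2.
\end{equation}

\medskip\noindent\textbf{Step 2: strong finalists rarely meet weak ones.}
Let $W_i$ be the event that the highest-ranked rival of bidder $i$ is weak.
It does not depend on the value or plan of $i$.
We claim that
\begin{equation}\label{eq:weak}
\Pr(W_i)\le\frac{4nG\tau}{\delta^2g}\quad\text{for every }i.
\end{equation}

\emph{Case 1: $k=1$ or $b_0>\beta^{k-1}$.}
Strong bidders outrank weak ones, so $W_i$ requires all rivals to be weak.
Its probability is at most $(1-\delta)^{n-1}\le\tau$.

\emph{Case 2: $k\ge2$, and two distinct bidders $i_1,i_2$ sometimes open below $b_0$ when their value is $v^{k-1}$.}
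For $i\in\{i_1,i_2\}$, this type earns at most $G\tau$ in equilibrium.
Suppose he bids $\beta^{k-1}$ twice.
Given his value, $W_i$ has probability at least $\delta\Pr(W_i)$.
Independently, he has top priority with probability $1/n$.
When both events occur, he ranks first, faces a weak opponent, and wins with probability at least $1/2$.
Therefore
\[
\frac{g\delta\Pr(W_i)}{2n}\le G\tau\qquad(i=i_1,i_2).
\]
Now let $j$ be any bidder, and suppose that $W_j$ occurs and $j$ is weak.
Let $a$ be the highest-ranked rival of $j$, and choose $i\in\{i_1,i_2\}$ different from $a$.
The highest-ranked rival of $i$ is $a$ or $j$, so $W_i$ occurs.
Hence $\delta\Pr(W_j)\le\Pr(W_{i_1})+\Pr(W_{i_2})$, which proves \eqref{eq:weak}.

\emph{Case 3: neither of the above.}
We show that this case is impossible.
Choose $i$ with $\sigma_i^k(b_0)>0$, and condition throughout this case on his being strong.
Let $s$ be the probability that he advances when opening at $b_0$, and let $w$ be the probability of $W_i$.
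His equilibrium payoff is at most $Gs$.
By bidding twice the lowest bid above $\beta^{k-1}$, he wins on $W_i$ with margin at least $d-h\ge d/2$.
Together with Lemma \ref{lem:jump}, this gives
\begin{equation}\label{eq:sw}
Gs\ge dw/2,\qquad Gs\ge g/n.
\end{equation}

Let $Q'$ be the number of rivals who open at $b_0$, and $Q$ the number of weak ones among them.
At most one bidder ever opens below $b_0$ with value $v^{k-1}$.
So $\sum_{j\ne i}\sigma_j^{k-1}(b_0)\ge n-2-L\ge n/2$, and \eqref{eq:tail} gives $\Pr(Q\le q)\le\tau$.
Let $\omega$ be the probability of $W_i$ given the rivals' values and opening bids, so that $\E\omega=w$.
Bidder $i$ can advance only if at most one rival opens above $b_0$.
On $\{Q>q\}$ we split this possibility into two parts.

In the first part, no rival is above $b_0$, or the only one is weak.
Then $i$ advances with probability at most $2/Q'$, while $\omega\ge Q/Q'\ge q/Q'$.
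This part contributes at most $2w/q$ to $s$.

In the second part, the only rival above $b_0$ is a strong bidder $a$.
Let $Q_a'$ and $Q_a$ be the same counts with $a$ omitted.
Put $f_a=1/Q_a'$ if $Q_a>q$ and no rival other than $a$ opens above $b_0$, and put $f_a=0$ otherwise.
The variable $f_a$ does not depend on the value or plan of $a$.
If $a$ is weak and $f_a>0$, then $\omega\ge Q_a/Q_a'\ge qf_a$, whether $a$ opens above, at, or below $b_0$.
Writing $\alpha_a=\sigma_a^k(\{b>b_0\})$, the contribution of $a$ to $s$ is thus at most
\[
\alpha_a\E f_a\le\frac{\alpha_a}{\delta}\E[f_a;a\text{ weak}]\le\frac{\alpha_aw}{\delta q}.
\]
Since $\sum_a\alpha_a\le L$, we obtain from \eqref{eq:sw} and \eqref{eq:fine} that
\[
s\le\tau+\frac{2+L/\delta}{q}\,w\le\tau+\frac{16L}{\delta^2n}\cdot\frac{2G}{d}\,s\le\tau+\frac s2.
\]
Thus $Gs\le2G\tau<g/n$, contrary to \eqref{eq:sw}.
This completes the proof of \eqref{eq:weak}.

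\medskip\noindent\textbf{Step 3: the shaders earn too little.}
If exactly one finalist is strong, then $W_i$ occurs for that finalist $i$.
So $\nu\le4n^2G\tau/(\delta^2g)$ in Lemma \ref{lem:raise}(a).
As $h\ge g$, the lemma gives
\[
\E(\Pi-3h)^+\le\frac{4n^2G^3\tau}{\delta^2g^2}=\frac{4g^2}{\delta^2n^2G}\le g.
\]
Take $Y$, $Z$ and $U$ as in Lemma \ref{lem:jump}, and put $\mu=\E[1/(Y+2)]$.
Since $\beta>b_0$, we have $\E Y\le L$, and Jensen's inequality gives $\mu\ge1/(L+2)\ge2\tau$.
Also $\Pr(Y\le1)\le3\mu$.
Shaders earn nothing when $Y\ge2$, so
\[
U\le3h\Pr(Y\le1)+g\le\big(9h+g(L+2)\big)\mu.
\]
On the other hand, \eqref{eq:atom} and \eqref{eq:tail} give $\Pr(Z\le q)\le\tau$.
By Lemma \ref{lem:jump},
\[
U\ge g\,\E\frac Z{Y+2}\ge gq(\mu-\tau)\ge\frac{gq\mu}2.
\]
Comparing the two bounds yields
\[
n\le\frac{144h}{\delta g}+\frac{16(L+2)}\delta\le\frac{144h}{\delta g}+\frac{640\ell}{\delta^2},
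\]
which contradicts \eqref{eq:fine}.
\end{proof}

For equally spaced bids, both terms in \eqref{eq:fine} are needed under every information structure.

\begin{corollary}\label{cor:order}
Fix $\delta$ and a set $V$ of at least two positive values.
Let $B$ consist of the multiples of $h$ in $[0,v^K]$.
For each $n$, choose any $F_n$ satisfying Assumption \ref{ass:two} and any information structure.
Let $N^*\ge3$ be the least number such that $\Sigma^*$ is the unique equilibrium for all $n\ge N^*$.
There are constants $c,C,h_0>0$, depending only on $V$ and $\delta$, such that for $h<h_0$,
\[
c\Big(\frac hg+\ln\frac1h\Big)\le N^*\le C\Big(\frac hg+\ln\frac1h\Big).
\]
In particular, if the values are multiples of $h$, then $g=h$ and $N^*$ has exact order $\ln(1/h)$.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem \ref{thm:fine}, because $\ln(nG/g)\le\ln(nG)+\ln(1/h)+h/g$.

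Under $\Sigma^*$, the highest type earns at most $h$.
Bidding just above $\beta^{K-1}$ earns him at least $\delta^{n-1}d/2$.
So $N^*$ is at least a constant multiple of $\ln(1/h)$.
This proves the lower bound unless $h/g\ge(2/\delta)\ln(1/h)$.
In that case we exhibit a second equilibrium for $n=\lfloor h/g\rfloor$.

Choose $k$ with $g_k=g$.
Let type $v^k$ bid $\beta^k-h$ twice, and let the other types use $\sigma^*$.
For small $h$, each prescribed bid exceeds all lower values.
So a type $v^l$ can win only on $D_l$, and we condition on this event.
His prescribed plan earns at least $g/n$.
A lower opening bid advances only if at most one rival has type $v^l$, and so earns at most $Gn(1-\delta)^{n-2}$.
This is less than $g/n$ for small $h$, because $n$ is then large and $1/g\le(n+1)e^{\delta(n+1)/2}$.

Only type $v^k$ can deviate upward.
Opening at $\beta^k$ earns him at most $g$, instead of at least $(g+h)/n>g$.
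Raising as a finalist earns him at most $g$, instead of at least $(g+h)/2$.
So the profile is an equilibrium.\footnote{We do not claim that its plans are undominated. The logarithmic lower bound does not use this equilibrium.}
\end{proof}

Without information, a logarithmic bound needs neither a fine grid nor Assumption \ref{ass:two}.
It is enough that consecutive margins have a bounded ratio.
Let $\rho$ be the largest value of $(v^k-b)/(v^k-b')$ over all $k$ and all consecutive bids $b<b'<v^k$, with $\rho=1$ if there is no such pair.
Let $\psi(z)=\int_0^1e^{zu}\,du=(e^z-1)/z$.
This function is increasing and satisfies $\psi(z)\ge e^{z/2}$, so $\psi^{-1}(u)\le2\ln u$ for $u\ge1$.

\begin{theorem}\label{thm:none}
Suppose Assumption \ref{ass:one} holds and
\[
n\delta\ge\rho+1+\psi^{-1}\big((\rho+1)R\big).
\]
Then $\Sigma^*$ is the unique correlated equilibrium of the auction without information.
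\end{theorem}
\begin{proof}
Work at level $k$.
Let $b$ be the lowest bid assigned to a strong type with positive probability.
Suppose $b<\beta$, and let $b'$ be the next bid.
Fix an assignment in the support for which the set $A$ of bidders whose strong type bids $b$ has size $m\ge1$.
We use the notation of Lemma \ref{lem:count}.

Let $\mathcal E$ be the event that $Z\ge1$ and no bid exceeds $b$.
It implies $Y=0$.
The strong members of $A$ earn in total at most $\bar U=(v-b)\Pr(\mathcal E)$.
Let $U'$ and $U''$ be the totals of their expected payoffs from switching unilaterally to $b'$ and to $\beta$, respectively.
The bid $b'$ wins on $\mathcal E$, so Lemma \ref{lem:count}(a) gives
\[
U'\ge(v-b')\E[Z;\mathcal E]\ge m\delta\bar U/\rho.
\]
Put $\gamma=\delta/(1-\delta)$.
Lemma \ref{lem:count}(b) gives $P_t\ge\binom{n-m}t\gamma^tP_0$.
For $u\in[0,1]$ we have $1+\gamma u\ge(1+\gamma)^u\ge e^{\delta u}$.
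Hence
\[
U''\ge g_k\sum_t\frac{P_t}{t+1}\ge g_kP_0\int_0^1(1+\gamma u)^{n-m}du\ge\frac{\psi((n-m)\delta)}R\,\bar U.
\]
If $m\delta<\rho+1$, then $\psi((n-m)\delta)>(\rho+1)R$.
So for every $m$ we have $m\delta+\psi((n-m)\delta)/R>\rho+1$.
It follows that $\rho U'+U''>(\rho+1)\bar U$.
This also holds when $\bar U=0$, because $U''>0$.
Averaging over assignments, some strong type gains by replacing $b$ with $b'$ or with $\beta$, a contradiction.
\end{proof}

To compare this with full information, take the setting of Section \ref{sec:examples} with $p$ fixed.
Let the high type's margins be $1,3,\dots,3^J=r$ and $R=3r/2$, so that $\rho=3$.
Without information, $\Sigma^*$ is unique once $np\ge4+2\ln(4R)$, a bound linear in $J$.
Under full information and for large $J$, Proposition \ref{prop:low} gives another equilibrium at $n=\lfloor2\cdot3^J/p\rfloor-1$.

\section{Concluding Remarks}\label{sec:conclusion}
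Under the assumption of ATV, the worst-case number of bidders needed for uniqueness is $2R/\delta$, up to rounding and one bidder, when $R$ is large.
Under Assumption \ref{ass:two}, a fine grid containing the values brings this number down to order $\log(1/h)$.
On such a grid the disclosure policy can change it by at most a constant factor.
Withholding information can save exponentially many bidders on other grids, but it is not always the best policy.

Several questions remain.
We have not optimized the constants in Theorem \ref{thm:fine}, and we do not know whether it extends to correlated equilibria.
We found an optimal information structure only in an example.
Finally, our counterexample with full disclosure uses a mixed equilibrium and unequally spaced bids.
It leaves open the comparison between full disclosure and none for pure equilibria alone, or for equally spaced bids.

\appendix
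\section{Uniqueness Under Full Information}\label{app:full}
We show that revealing all opening bids can also achieve uniqueness with fewer bidders than revealing nothing.
In the setting of Section \ref{sec:examples}, take
\[
V=\{1,80\},\qquad B=\{0,7,43,61,70\},\qquad p=0.05.
\]
The high type's normalized margins are $R=8$, $r=7.3$, $3.7$, $1.9$ and $1$.

\begin{proposition}
In this auction, $\Sigma^*$ is the unique equilibrium under full information for every $n\ge72$.
Without information, there is a second symmetric equilibrium for $n=74$.
\end{proposition}
\begin{proof}
\emph{Full information.}
Fix an equilibrium with $n\ge72$.
Since $nx_n>19$, inequality \eqref{eq:bottom} holds and high types open above $b^1$.
Let $T=Y+Z$ be the number of high types, with $Y$ and $Z$ as in Lemma \ref{lem:jump}.
The finalists can tell whether $T\ge2$.
From $b^2$ upward, consecutive margins have ratio below $2$.
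By Lemma \ref{lem:raise}(b), both final bids are therefore $\beta$ when $T\ge2$.

Sum the deviation to $\sigma^*$.
Given $Y$ and $Z\ge1$, the total gain is at least
\[
\begin{cases}
1-r&\text{if }T=1,\\
T/2-1&\text{if }T\ge2\text{ and }Y=0,\\
(Z-1)/2&\text{if }Y=1,\\
Z/(Y+1)&\text{if }Y\ge2.
\end{cases}
\]
In each case this is at least $Z\varphi(T)$, where
\[
\varphi(1)=1-r,\qquad\varphi(2)=0,\qquad\varphi(3)=\tfrac16,\qquad\varphi(t)=\tfrac1t\quad(t\ge4).
\]
Given that a particular bidder is a shader, $T$ is distributed as $X+1$.
So equilibrium requires $\E Z\cdot\E\varphi(X+1)\le0$.
Now
\[
\frac{\E\varphi(X+1)}{y_n}=1-r+\sum_{t\ge2}\binom{n-1}t\frac{\varphi(t+1)}{19^t}
=\frac{x_n}{y_n}-r-\frac{n-1}{38}-\frac1{6\cdot19^2}\binom{n-1}2.
\]
The middle expression increases with $n$.
At $n=72$, the last expression exceeds $10.336-7.3-1.869-1.148>0$.
Hence $\E Z=0$.

\emph{No information.}
Let $n=74$.
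Let high types bid $\beta$ with probability $a/p$ and $b^2$ otherwise, where $0<a<p$.
These two bids earn
\[
u_\beta(a)=\frac{1-(1-a)^n}{na},\qquad u_2(a)=7.3\,\frac{(1-a)^n-(1-p)^n}{n(p-a)}.
\]
Any bid strictly between them earns at most $u_3(a)=3.7(1-a)^{n-1}$.
At $a=0.03$ we have, to four decimals,
\[
u_2=0.4070,\qquad u_\beta=0.4032,\qquad u_3=0.4004.
\]
As $a\to p$, the difference $u_2-u_\beta$ tends to $ry_n-x_n<0$.
So $u_2(a)=u_\beta(a)$ for some $a\in(0.03,p)$.
The ratio $u_\beta/u_3$ increases with $a$, by \eqref{eq:ratio} with $a$ in place of $p$.
The intermediate bids are thus strictly worse at this $a$.
So is $b^1$, by \eqref{eq:bottom}, and we have an equilibrium.
\end{proof}

This mixed strategy is undominated.
A strategy that dominated it would have to use only $b^2$ and $\beta$.
But $b^2$ is the unique best reply when all rivals bid $b^1$, and $\beta$ is the unique best reply to $\Sigma^*$.

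\section{The Assumption on the Joint Distribution of the Values}\label{app:assumption}
Theorem \ref{thm:fine} fails under Assumption \ref{ass:one} alone.
Let $h=1/M$, $B=\{0,h,\dots,1-h\}$ and $V=\{h,1\}$, so that $g=h$ and $R=M$.
Values are independent.
Bidder $1$ is high with probability $1-h$, and every other bidder with probability $1/2$.
Assumption \ref{ass:one} holds with $\delta=1/2$.

\begin{proposition}
If $5\le n\le M/4$, this auction has an equilibrium other than $\Sigma^*$ under full information.
\end{proposition}
\begin{proof}
Require bidders $2,\dots,n$ to open at $0$.
Require the high type of bidder $1$ to make the final bid $1-h$ whenever a rival has opened above $0$.
Take an equilibrium of this restricted finite game.
The requirement on bidder $1$ concerns messages that never occur, so he is best responding in the original game as well.

When high, bidder $1$ secures $(1-h)/2$ by bidding $h$ twice.
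This exceeds $2/n$, so he opens above $0$.
His message tells him nothing new, so each plan he uses leads to a single final bid.
The margin of that bid must be at least $(1-h)/2$.

Consider a high bidder $j\ge2$.
If bidder $1$ is high, then $j$ advances with probability $1/(n-1)$, and can outbid all these final bids with margin at least $(1-3h)/2$.
His equilibrium payoff is therefore at least
\[
\frac{(1-h)(1-3h)}{2(n-1)}\ge2h(1-4h)\ge\frac{3h}2,
\]
where we used $n\le1/(4h)$ and $h\le1/20$.
If he opens above $0$, he earns at most $h/2$ when bidder $1$ is high, and at most $1$ otherwise.
This is at most $3h/2$ in expectation, so the restriction on $j$ can be removed too.
\end{proof}

Together with Theorem \ref{thm:general}, this shows that under full information the number of bidders needed here has order $M$.
Without information, $n\ge6+4\ln(3M)$ suffices by Theorem \ref{thm:none}.

\end{document}
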